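# How Much Depth Word Problems Need: The Exact Rate for Reversible State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Heo et al. solve every word problem of length $T$ with $\lfloor\log_2T\rfloor+1$ abelian state-space layers. We determine the optimal depth for reversible models, in which an inverse symbol undoes its symbol. It is $\log_{1+\sqrt5}T+O(1)\approx0.590\log_2T$ for abelian layers and half of that for gated diagonal layers. Width one suffices, while the lower bound holds for one fixed finite group at every width and precision.

The result rests on a theorem about free groups: the shortest nontrivial element of the $k$-th derived subgroup has length $\Theta((1+\sqrt5)^k)$. Elkasapy and Thom had placed this growth rate between $3$ and $3.562$.

## 1 Introduction

A layer with commuting updates cannot see the order of its inputs, but a stack of such layers can. Heo et al. [1] explain this by matching the layers of a state-space model (SSM) with the steps of a derived series. They deduce that $\lfloor\log_2T\rfloor+1$ layers, of total width exponential in $T$, solve any word problem up to length $T$ [1, Prop. 3.7, Cor. 3.8]. In their construction each layer doubles the horizon.

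*By what factor can a layer really extend the horizon?*

The question needs a hypothesis. In real arithmetic, a counter followed by an accumulator can write the whole input into the digits of one number. We therefore ask that the model respect undoing: reading $a$ and then $a^{-1}$ restores the state. The cascades of [1] are linear in the generator, so they have this property when $a^{-1}$ is encoded as the negative of $a$.

We show that the asymptotic factor is exactly $1+\sqrt5$ for an abelian layer and $(1+\sqrt5)^2\approx10.47$ for a gated one. Each abelian layer corresponds to a covering of graphs, and the main work is to show how fast cycles must lengthen under repeated covering. Our tool is the area of a cycle, a discrete counterpart of the second Magnus term used in [1].

## 2 Mathematical Preliminaries

Throughout, $\varphi=(1+\sqrt5)/2$, $\lambda=2\varphi=1+\sqrt5$ and $\kappa=\sqrt5-2$.

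### 2.1 Derived series and word problems

Let $F$ be the free group on $d\ge2$ generators, with $F^{(0)}=F$ and $F^{(k+1)}=[F^{(k)},F^{(k)}]$. Let $\beta(k)$ be the length of the shortest nontrivial element of $F^{(k)}$.

The input symbols are the generators and their inverses. A model *solves the word problem* of a finite quotient $G$ of $F$ up to length $T$ if some function of its state returns the value in $G$ of every word of length at most $T$.

### 2.2 Deep structure

**Definition 2.1.** A $k$-layer SSM has a state $(h_1,\dots,h_k)$ with $h_i\in\mathbb R^{n_i}$ and a fixed initial value. A symbol $a$ acts by
$$h_i\mapsto A_i(a,h_{<i})\,h_i+b_i(a,h_{<i}).$$
The model is *restricted* if the matrices of each layer commute, and *abelian* if the affine maps of each layer commute. It is *reversible* if $a^{-1}$ acts as the inverse of $a$.

Gated diagonal layers are restricted. The continuous-time models of [1] take this form when each symbol is held for unit time.

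### 2.3 Graphs and covers

Let $X$ be a connected graph of maximum degree three, possibly infinite, with nonnegative edge lengths. Write $|K|$ for the total length of an edge set.

The *cycle space* $Z(X)$ is the $\mathbb F_2$-space of finite disjoint unions of cycles. Each edge is a linear functional on it. For a subspace $U$, let $\operatorname{supp}U$ be the set of edges that are nonzero on $U$, and put $s(U)=|\operatorname{supp}U|$. A *class* of $U$ is the set of all edges inducing one nonzero functional.

The *homology cover* $\pi:\tilde X\to X$ corresponds to the commutator subgroup of $\pi_1X$. It inherits the edge lengths.

## 3 Theory

### 3.1 The effect of a single layer

Girth can grow by a factor of only $3$ in one cover. To reach $\lambda$ we track subspaces of dimension up to four.

**Definition 3.1.** Below, $L,\Pi,S$ range over subspaces of $Z(X)$ of dimensions $2,3,4$, and $c,u$ over nonzero elements. For $u\in\Pi$ put $V=s(\Pi)$, $m=V-|u|$ and $W=V+m$. Call $X$ *admissible* if the following hold.

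- **(P1)** $|c|\ge1$, $s(L)\ge\varphi$, $s(\Pi)\ge\varphi+\frac12$ and $s(S)\ge\varphi+1$.
- **(P2)** If $u\in\Pi$, then $3V+m\ge3\varphi+2$ and $V+\kappa m\ge2.27$.
- **(P3)** If $L\subset\Pi$, then $s(\Pi)+(\varphi-1)s(L)\ge3.162$.
- **(P4)** If $c\in L\subset S$, then $Y:=s(S)+|c|+\frac13(s(S)-s(L))\ge1+\frac53\varphi$.
- **(P5)** If $u\in\Pi\subset S$ and $W<\varphi+1$, then either $s(S)\ge\frac53\varphi$, or $\operatorname{supp}\Pi\setminus u$ contains at least two classes of $S$ and every class $a$ of $S$ has $s(S)+\frac13|a|\ge\frac53\varphi$.

**Theorem 3.2.** If $X$ is admissible, then so is $\tilde X$ with its lengths divided by $\lambda$.

The proof is in App. B.1.

*Proof sketch.* A short cycle of $\tilde X$ has a decomposable bivector as its area. Linear relations among short cycles leave few possible configurations of areas. Each configuration forces the edges of $X$ to be covered many times.

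### 3.2 Bounds for deep structure

**Theorem 3.3.** There is a constant $C$ such that $\frac14\lambda^k\le\beta(k)\le C\lambda^k$ for all $k\ge0$ and $d\ge2$.

The proof is in App. B.2. With $[x,y]=xyx^{-1}y^{-1}$, the short words come from iterating
$$(x,y,z)\mapsto([z,xy],\,[x,y],\,[y,zx]).$$

Let $D(T)$ be the least $k$ with $\beta(k)>2T$. By Theorem 3.3, $D(T)=\log_\lambda T+O(1)$.

**Theorem 3.4.**

1. Every word problem is solved up to length $T$ by a reversible abelian SSM with $D(T)$ layers, and by a reversible restricted SSM with $\lceil D(T)/2\rceil$ layers. Every layer has width one and all maps are smooth.
2. For each $T$, some finite group requires these depths of reversible models, whatever their widths and maps.
3. One fixed finite group requires $\log_\lambda T-O(1)$ reversible abelian layers, and $\frac12\log_\lambda T-O(1)$ reversible restricted layers, for all $T$.

The proof is in App. B.3.

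## 4 Discussion

The base $2$ in [1] comes from passing through nilpotent quotients. Working with the derived series directly removes about 41% of the layers, and gating removes half of the remainder. No reversible design can save more than a bounded number of further layers.

### 4.1 Future directions

Our fixed group is not explicit. We do not know whether $A_5$, which is used in the experiments of [1], already attains the rate.

### 4.2 Related Work

**Free groups.** Following Malestein and Putman [3], Elkasapy and Thom [2] proved that $\lim\beta(k)^{1/k}$ exists for $d=2$ and lies in $[3,(3+\sqrt{17})/2]$. These are the best published bounds we know, and Theorem 3.3 determines the limit. Iterating a substitution with built-in cancellation is their idea. The least values of $s$ in each dimension are generalized Hamming weights [11]. Our models use the Magnus embedding [4] and the description of free solvable groups by flows on Cayley graphs [5].

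**Sequence models.** Liu et al. [7] give transformers of logarithmic depth for automata. Merrill et al. [8] give SSM lower bounds conditional on $\mathsf{TC}^0\ne\mathsf{NC}^1$. Shakerinava et al. [9] characterize the groups tracked by diagonal SSMs at finite precision and unbounded length. Zubić et al. [10] bound width and precision for function composition. Our lower bound trades such assumptions for reversibility.

## 5 Conclusion

For reversible models, the logarithmic depth of [1] is necessary and its exponential width is not. The optimal base of the logarithm is $1+\sqrt5$.

## 6 Limitations

Models with clocks or forgetting are not reversible and fall outside the lower bound. As in [1], the constructions use real arithmetic and do not address learning.

## A Graph theory for proofs

### A.1 Cores and heights

The *rank* of a finite graph is the dimension of its cycle space. A *core* is a finite union of cycles. A *branch* of a core is a maximal path whose interior vertices have degree two. A planar core of rank $r$ has $r+1$ face boundaries. They span its cycle space, and each edge lies on exactly two of them.

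Orient $X$ and fix a vertex $v_0$. A vertex of $\tilde X$ over $v$ is an integral 1-chain with boundary $v-v_0$. Its coefficient at an edge $x$ is its *$x$-height*. This height changes by one across lifts of $x$ and is constant along all other edges. We use four facts.

- **(G1)** A cycle of $\tilde X$ contains an even number of lifts of $x$ between any two consecutive $x$-heights.
- **(G2)** Its image has rank at least two, being traced by a null-homologous closed walk without backtracking.
- **(G3)** Distinct lifts of a vertex differ by a nonzero integral cycle. A path joining them covers the support of that cycle.
- **(G4)** A disjoint union of subgraphs of the square grid, of total rank at least $j\in\{2,3\}$, has at least $j+1$ edges in each direction and $3j+1$ edges in all.

For (G4), the edges of one direction form a cut whose removal leaves a forest. For the total, bounded faces have at least four sides, and two or three cells have perimeter at least six or eight.

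### A.2 Bivectors

All linear algebra is over $\mathbb F_2$. A *line* is a nonzero bivector $a\wedge b$, identified with the subspace $\langle a,b\rangle$. Lines either *meet* or are *skew*. In dimension three every nonzero bivector is a line.

- **(L1)** The sum of two distinct lines is a line exactly when they meet. So three lines with zero sum form a *pencil*: the three lines through a *centre* $c$ in a 3-space $\Pi$. Their values of $s$ add up to $2s(\Pi)+|c|$.
- **(L2)** If $j$ lines $a_i\wedge b_i$ have zero sum, they span at most $j$ dimensions. Indeed, evaluation on the $a_i,b_i$ embeds the dual of their span as an isotropic subspace of symplectic $\mathbb F_2^{2j}$.
- **(L3)** Four distinct lines with zero sum are not pairwise skew, as one sees by using (L2) and wedging the sum with one of them. Hence they form two pairs whose common sum is a line. If they span a 3-space $\Pi$, they are the four lines avoiding some $u\ne0$. In that case an edge of $u$ lies in three of their supports, and an edge of $\operatorname{supp}\Pi\setminus u$ lies in all four.

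The *carrier* of a space $A$ of bivectors is the least $S$ with $A\subset\Lambda^2S$. For an edge $x$ put $\rho(x)=\dim\iota_xA$, where $\iota_x$ is contraction. This is positive exactly on $\operatorname{supp}S$. Define
$$R(A)=\sum_{x\in\operatorname{supp}S}(\rho(x)+1)|x|.$$
A line $L$ has $R=2s(L)$, and a pencil has $R=2s(\Pi)+|c|$.

- **(L4)** Adjoining a line that meets the carrier exactly in $\langle c\rangle$ raises $\rho$ on $c$. It therefore raises $R-2s(\text{carrier})$ by at least $|c|$. Adjoining a line $L$ skew to the carrier raises $\rho$ on $\operatorname{supp}L$, so it raises $R-s(\text{carrier})$ by at least $s(L)$.

### A.3 Area

Give each lift $e$ of $x$ a position $p(e)\in Z(X)$, namely its difference from a fixed lift, reduced mod 2.

**Lemma A.1.** There is a linear *area* map $\alpha:Z(\tilde X)\to\Lambda^2Z(X)$ with
$$\iota_x\alpha(v)=\sum_{e\in v,\ \pi(e)=x}p(e).$$

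*Proof.* By (G1), the sum does not depend on the fixed lift. Lifts of commutators $[a,b]$ span $Z(\tilde X)$. On such a lift the sum is $x(a)b+x(b)a=\iota_x(a\wedge b)$. A bivector is determined by its contractions. ∎

Let $U\subset Z(\tilde X)$ be finite-dimensional with support $K$, and let $n(x)$ count the lifts of $x$ in $K$. Let $R_x\subset U^*$ be the annihilator of $\ker(\iota_x\alpha|_U)$. Its dimension is $\rho(x)$, computed for $\alpha(U)$.

**Lemma A.2.**

(a) If $n(x)>0$, the lifts of $x$ sum to zero in $U^*$, and their span contains $R_x$. So $n(x)\ge\rho(x)+1$, and in case of equality the span is $R_x$. In particular $|K|\ge R(\alpha U)$.

(b) For $u\in U$, we have $2|K|-|u|\ge2|\{\rho\ge1\}|+2|\{\rho\ge2\}|$.

(c) Suppose $0\ne w\in U$ has zero area. Then $n\ge\rho+2$ on $\pi(w)$. Moreover, either $w$ covers every edge of $\pi(w)$ at least four times, or it covers some cycle at least four times and $n\ge\rho+3$ on that cycle.

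*Proof.* Part (a) follows from (G1) and Lemma A.1. In (b), the left side counts $x$ an even number of times, and at least $n(x)$ times.

For (c), a lift lying on $w$ is outside $R_x$, which gives the first claim. Suppose some edge has only two lifts in $w$. Their positions agree mod 2, so they differ by $2\gamma$ for an integral cycle $\gamma\ne0$. For $z$ in the support of $\gamma$, the element $w$ crosses two different $z$-levels. By (G1) this gives four lifts in $w$, and two independent relations among the lifts in $K$. ∎

Call a nonzero $v\in Z(\tilde X)$ *good* if $\alpha(v)$ is a line, and *bad* otherwise.

**Lemma A.3.** Suppose $X$ satisfies (P1). Every nonzero $v\in Z(\tilde X)$ has $|v|\ge2\varphi$, and a bad one has $|v|\ge2\varphi+2$. Every 5-dimensional subspace of $Z(X)$ has $s\ge\varphi+\frac54$.

*Proof.* The first claim follows from (G1) and (G2). If $v$ is bad, then either its area has a carrier of dimension at least four, or Lemma A.2(c) applies.

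A core of rank five has at most eight vertices of degree three, so it has a cycle of at most four branches. Deleting the longest of these removes length at least $\frac14$ and leaves rank four. ∎

## B Proofs

### B.1 Proof of Theorem 3.2

We keep the lengths of $\tilde X$ unscaled and mark its quantities with primes. Put $\tau=\frac{10}3(\varphi+1)=8.7267\ldots$ Multiplying Definition 3.1 by $\lambda$ gives these targets.

| Property | Targets |
|---|---|
| (P1) | $2\varphi,\ 2\varphi+2,\ 3\varphi+2,\ 4\varphi+2$ |
| (P2) | $10\varphi+6$ and $2.27\lambda<7.346$ |
| (P3) | $3.162\lambda<10.233$ |
| (P4) | $\tau+2\varphi=11.9628\ldots$ |
| (P5) | threshold $4\varphi+2$, bound $\tau$ |

Steps 1–3 treat the full cycle space $U$ of a core $K\subset\tilde X$.

#### Step 1: ranks one and two

Rank one is Lemma A.3. In rank two, $|K|$ is half the total length of the three nonzero elements. If one is bad, then $|K|\ge3\varphi+1$. Otherwise their areas form a pencil, and
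$$|K|\ge2s(\Pi)+1\ge2\varphi+2.\tag{1}$$

#### Step 2: rank three

The core is planar. Let $f_1,\dots,f_4$ be its faces. Any case in which
$$V'\ge2\varphi+4\quad\text{and}\quad3V'+m'\ge10\varphi+6\tag{2}$$
is finished. Indeed, $V'+\kappa m'=\kappa(3V'+m')+(1-3\kappa)V'>7.347$. By (1), the left side of (P3) is at least $4\varphi+4$. Note that $V'\ge4\varphi+1$ implies (2).

*Degenerate areas.* If a face is bad, then $V'\ge4\varphi+1$. If all four areas are equal, the three elements $f_1+f_j$ are bad and cover each edge at most twice, so $V'\ge3\varphi+3$.

If the areas form two different equal pairs, then $R\ge2\varphi+2$ by (L4), and $\pi(K)$ has rank at least three. Lemma A.2(c) gives
$$V'\ge\min\{2|\pi(K)|+2\varphi,\ R+\varphi+1\}\ge4\varphi+1.$$

There remain four distinct lines, to which (L3) applies.

*The carrier is a 3-space $\Pi$.* With $u$ from (L3), summing over faces gives $V'\ge3V+m$. Since $\rho=2$ on $\operatorname{supp}\Pi$, Lemma A.2(b) gives $W'\ge4V$. Every $L'\subset U$ has $s(L')\ge2V+1$, as in (1). Therefore $V'\ge3\varphi+2$, and
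$$\begin{aligned}
3V'+m'&=2V'+W'\ge2(3V+m)+4V\ge10\varphi+6,\\
V'+\kappa m'&\ge(3+\kappa)V+(1-\kappa)m=\lambda(V+\kappa m),\\
V'+(\varphi-1)s(L')&\ge(2\varphi+1)(V+\kappa m)+\varphi-1>10.233.
\end{aligned}$$

*The carrier is a 4-space $S$.* By (L4), $V'\ge2s(S)+2\ge2\varphi+4$. The two pencils of (L3) share a line $M$.

If their centres differ, then $\rho\ge2$ on $\operatorname{supp}M$. So $W'\ge4\varphi+2$, and (2) follows from $3V'+m'=2V'+W'$.

Otherwise $\alpha(U)=c\wedge S$. Put $L=\alpha(u')$. On $c$ we have $n\ge4$, and elsewhere on $\operatorname{supp}S$ we have $n\ge2$. If an edge of $\operatorname{supp}S\setminus\operatorname{supp}L$ has $n=2$, both its lifts avoid $u'$, by Lemma A.2(a). Hence
$$V'+\tfrac13m'\ge2s(S)+2|c|+\tfrac23(s(S)-s(L))=2Y,$$
and (P4) gives (2).

#### Step 3: rank four

We show that $|K|\ge4\varphi+2$ and that one of the following holds.

- **(i)** $K$ is *long*: $|K|\ge\tau$.
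- **(ii)** $K$ has nine branches, they are distinct classes, and each branch $a$ has $|K|+\frac13|a|\ge\tau$.
- **(iii)** $W'\ge4\varphi+2$ for all $u'\in\Pi'\subset U$, and $Y'\ge\tau+2\varphi$ for all $c'\in L'\subset U$.

By Steps 1 and 2 a disconnected $K$ is long, so assume $K$ is connected. Two rules help to bound $Y'$.

*Triple rule.* If three edges avoid $c'$ and sum to zero in $U^*$, then one of them lies outside $\operatorname{supp}L'$. This holds because a second generator of $L'$ contains an even number of them.

*Chord rule.* Suppose a branch $a$ outside $c'$ has both ends on $c'$. Then Steps 1 and 2 give $Y'\ge|K\setminus a|+|c'\cup a|\ge5\varphi+4>\tau+2\varphi$.

**Five good elements.** Unless $K$ is long, $U$ is spanned by five good elements $f_1,\dots,f_5$ with zero sum.

If $K$ is planar, take its faces. A bad face would give $|K|\ge5\varphi+1>\tau$.

Otherwise, by Kuratowski's theorem, $K$ is a subdivided $K_{3,3}$. Its nine quadrilaterals form an array $q_{ij}$, indexed by the two omitted vertices. Rows and columns sum to zero, and each edge lies on four quadrilaterals. Three bad entries would give $|K|\ge(9\varphi+3)/2>\tau$. With at most two, there is a good entry whose row and column contain all the bad ones. Take that entry and the four entries outside its row and column.

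Every nonzero element of $U$ is some $f_i$ or $f_i+f_j$. So if the five areas are distinct, $\alpha$ is injective on $U$. Its carrier $S$ then has dimension four or five, by (L2).

**Case 1: distinct areas, $\dim S=5$.**

Suppose two of the lines meet. Replace them by their sum and apply (L3). This builds $\alpha(U)$ from one line by adjoining three lines, each meeting the current carrier. Each must add a dimension, so (L4) gives $|K|\ge2(\varphi+\frac54)+3>8.73$.

Suppose instead that the lines are pairwise skew. For $x\in\operatorname{supp}S$, the nonzero vectors $\iota_x\alpha(f_i)$ are distinct and sum to zero. Hence $\rho(x)\ge2$, and $|K|\ge3s(S)>4\varphi+2$.

An edge of $\operatorname{supp}S$ outside $\pi(c')$ either has a fourth lift or falls under the triple rule. Thus
$$Y'\ge3s(S)+2|\pi(c')|+\tfrac13\bigl(s(S)-|\pi(c')|\bigr)>12.$$

If $\rho(x)=2$, then $x$ vanishes on exactly two lines $\alpha(f_i),\alpha(f_j)$. This pair determines $x|_S$, and $R_x$ annihilates $f_i$ and $f_j$. So on a hyperplane $\Pi'$, the value $\rho(x)$ drops to one only if $f_i,f_j\in\Pi'$. A hyperplane contains at most three of the $f_i$, so this happens for at most three functionals on $S$. Their common kernel has dimension at least two. Lemma A.2(b) gives $W'\ge2s(S)+2\varphi$, and (iii) holds.

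**Case 2: distinct areas, $\dim S=4$.**

Let $N\subset\Lambda^2S^*$ be the two-dimensional annihilator of $\alpha(U)$. By duality,
$$\rho(x)=3-\dim\bigl(N\cap(x\wedge S^*)\bigr)\qquad(x\in\operatorname{supp}S).$$
If $N$ contains at most one line, then $\rho\ge2$ throughout, and $\rho=3$ on the support of some 2-space. Hence $|K|\ge3s(S)+\varphi>\tau$. Two possibilities remain.

**Case 2a: $N$ contains two skew lines.** Then $S=P\oplus Q$ for 2-spaces $P,Q$, and $\alpha(U)=P\wedge Q$. Call an edge *pure* if it is nonzero on exactly one of $P,Q$. Pure edges have $\rho=2$, and the other edges of $\operatorname{supp}S$ have $\rho=3$. So
$$|K|\ge2s(S)+s(P)+s(Q)\ge4\varphi+2.$$

The spaces $R_x$ of the three pure functionals on $P$ intersect pairwise trivially, and likewise for $Q$. So on a hyperplane, $\rho$ drops to one for at most two functionals. As in Case 1, $W'\ge2s(S)+2\varphi\ge4\varphi+2$.

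If $c'$ is bad, then $Y'\ge6\varphi+4$. Otherwise $\alpha(c')=p\wedge q$ with $p\in P$ and $q\in Q$. The edges of $\operatorname{supp}S$ vanishing on $p$ and $q$ have length $\Delta=s(S)-s(p\wedge q)$. Let $\Delta_0$ be the length of the pure ones. Then
$$2\Delta-\Delta_0\le(s(P)-|p|)+(s(Q)-|q|)\le s(P)+s(Q)-2.$$
Each of these pure edges has a fourth lift or, by Lemma A.2(a), falls under the triple rule. Hence
$$\begin{aligned}
Y'&\ge2s(S)+s(P)+s(Q)+2s(p\wedge q)+\tfrac13\Delta_0\\
&\ge\tfrac83s(S)+\tfrac23(s(P)+s(Q))+\tfrac43s(p\wedge q)+\tfrac23\ \ge\ \tau+2\varphi.
\end{aligned}$$
So (iii) holds.

**Case 2b: $N$ is a pencil.** Then $\alpha(U)=\Lambda^2\Pi+c\wedge S$ for some $c\in\Pi\subset S$. Let $\xi\in S^*$ have kernel $\Pi$. Put $V=s(\Pi)$ and $h=s(S)-V$, the length of the class of $\xi$.

We have $\rho=1$ on that class, $\rho=3$ on $c$, and $\rho=2$ on the rest of $\operatorname{supp}S$. If $n\ge3$ throughout the class, then $|K|\ge3\varphi+4>\tau$. So let $y$ be an edge of it with two lifts. They lie in one class $E$ of $U$, and $K_0=K\setminus E$ is a core with cycle space $\alpha^{-1}(\Lambda^2\Pi)$.

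If $K_0$ is disconnected, it splits into a cycle and a core of rank two. Counting their lifts over $\operatorname{supp}\Pi$ gives $|K|\ge2\varphi+(2V+1)+2h>\tau$.

So $K_0$ is connected, and $E$ is a path with both ends on it. The positions of the two lifts of $y$ differ by $c$. By (G3), $E$ covers $c$.

*A baseline.* Let $g_1,\dots,g_4$ be the faces of $K_0$, and let $u\in\Pi$ be given by (L3) for their areas. Then $K_0$ covers $u$ at least three times and $\operatorname{supp}\Pi\setminus u$ at least four times. Thus
$$|K|\ge B:=3V+m+|c|+2h=2s(S)+W+|c|.$$
By (P2), $B\ge8.52+\frac23m$, which exceeds $4\varphi+2$. If $W\ge\varphi+1$ or $c=u$, then $B>\tau$.

Assume $K$ is not long, and put $e=|K|-B$. Then
$$W<\varphi+1,\qquad c\ne u,\qquad m<0.31,\qquad e<\tau-B<0.21.$$
Call an edge of $u$ *tight* if it has exactly the number of lifts counted in $B$. The other edges of $u$ have total length at most $e$.

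*The branches of $K_0$.* We use one letter for a functional, its possibly empty class, and the length of that class. The set $u$ consists of four classes $p_1,\dots,p_4$ of $\Pi$, where $p_i$ vanishes on $\alpha(g_i)$. Some nonzero element of $\Pi$ avoids any two of them, so $p_i+p_j\ge1-m>0.69$.

A tight edge of $p_i$ has three lifts in $K_0$. By Lemma A.2(a), they realize the three nonzero functionals vanishing on $g_i$. So the class $a_{ij}$ of $K_0$ vanishing on $g_i$ and $g_j$ has length at least $0.69-e>0$. These six classes must be the six branches of $K_0$. Each satisfies $|K|+\frac13|a_{ij}|\ge B+0.23>\tau$. The same inequality holds for $E$, since $|E|\ge1$.

*The subdivided branches.* Two of the $p_i$ vanish on $c$, say $p_3$ and $p_4$. Each splits into two *halves*, which are classes of $S$ differing by $\xi$. The two halves have different spaces $R_x$, as contraction on $c\wedge S$ shows. These spaces share at most one nonzero functional.

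Hence, if both halves of $p_i$ contain tight edges, the ends of $E$ subdivide two of the three branches $a_{ij}$. This cannot happen for both $p_3$ and $p_4$, because their triples share only $a_{34}$. So we may name the halves of $p_4$ as $\eta_1,\eta_2$, where $\eta_2$ has no tight edge. Name the halves of $p_3$ as $\sigma_1\ge\sigma_2$. We claim
$$J:=B+\eta_2+\tfrac13\sigma_2>\tau.\tag{3}$$

Granting (3), we get $e-\eta_2<\frac13\sigma_2$. So each half of $p_3$ has tight edges of total length at least $\sigma_2-(e-\eta_2)>0$. Thus $E$ cuts two branches into four pieces. Each piece $a$ contains a lift of every tight edge of one half, so
$$|K|+\tfrac13|a|\ge B+e+\tfrac13(\sigma_2-e+\eta_2)\ge J.$$
The nine branches have distinct functionals, and (ii) holds.

*Proof of (3).* Let $\mu_j$ be the sum of the functionals $\sigma_j$ and $\eta_1$. Its class lies in $\operatorname{supp}\Pi\setminus u$. Put $\Pi_1=\ker\eta_1\subset S$ and $L_1=\Pi_1\cap\ker\sigma_1$. The seven nonzero functionals vanishing on $c$ are $\xi,\eta_j,\sigma_j,\mu_j$. Hence
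$$s(L_1)=|c|+h+\eta_2+\sigma_2+\mu_2,\qquad s(\Pi_1)=s(L_1)+\sigma_1+\mu_1.$$
Adding $\varphi/3$ times (P3) to $(2-\varphi)/3$ times (P1) gives $\frac23s(\Pi_1)+\frac13s(L_1)\ge1.975$. Also $\sigma_1+\sigma_2=p_3\le V-\varphi$ and $\mu_1\le m-\mu_2$. Substituting,
$$J=2V+m+s(S)+s(L_1)-\mu_2-\tfrac23\sigma_2\ \ge\ \tfrac43V+s(S)+\tfrac13(m-\mu_2)+3.053.$$
By (P5), both $s(S)+\frac13(m-\mu_2)$ and $s(S)+\frac16m$ are at least $\frac53\varphi$. Therefore
$$J\ge\tfrac43V+\tfrac53\varphi+3.053,\qquad J\ge B\ge\tfrac{10}3\varphi+V+\tfrac23m+1.$$
Add three times the first inequality to four times the second, and use (P2):
$$7J\ge\tfrac83(3V+m)+\tfrac{55}3\varphi+13.159>61.10>7\tau.$$

**Case 3: two of the five areas are equal.**

Call the repeated line $L$. The other three form a pencil in a 3-space $\Pi$. If $L\not\subset\Pi$, then (L4) gives $R\ge2\varphi+4$, and Lemma A.2(c) gives $|K|\ge R+\varphi>\tau$.

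So let $L\subset\Pi$. Put $H=\pi(K)$, $V=s(\Pi)$ and $o=|H|-V$. If $K$ is planar, summing over faces gives
$$|K|\ge2V+1+2s(L)+2o.\tag{4}$$
For $K_{3,3}$, the $b\le2$ bad quadrilaterals have zero area, so they lie in different rows. Each other row is a pencil in $\Pi$. Every edge of $H$ is covered by at least $4-b$ good quadrilaterals. Hence
$$2|K|\ge(3-b)(2V+1)+b(3\varphi+1)+(4-b)o.$$
If $H$ has rank at least four, then $V+o\ge\varphi+1$, and either bound gives $|K|\ge3\varphi+4>\tau$. So assume $Z(H)=\Pi$.

Choose edges $x_1,x_2,x_3$ in turn, each minimizing $n$ among the edges independent of its predecessors on $\Pi$. Put $n_i=n(x_i)$ and $\Theta=\operatorname{supp}(\Pi\cap\ker x_1)$. Let $t=|\Theta|$ and $h=V-t$. The greedy choice gives
$$|K|\ge n_1V+(n_2-n_1)t+(n_3-n_2).\tag{5}$$

The other edges of $H$ form a spanning tree. So the three heights map $K$ to the grid $\mathbb Z^3$, injectively on the lifts of the $x_i$, while collapsing a forest. This does not lower the rank of any connected subgraph.

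*Suppose $n_1=2$.* Deleting the lifts of $x_1$ leaves rank three. By (G4), $n_2\ge4$ and $n_2+n_3\ge10$. Then (5) gives $|K|\ge5\varphi+1>\tau$.

*Suppose $n_1\ge4$.* By (5), $K$ is long unless every $n_i$ equals $4$. We rule this out.

If every height takes two values, the image is the whole unit cube. Since $K$ has no bridge, only one collapsed tree lies over each corner. So $K$ has rank five, a contradiction.

Otherwise some height takes three values, with two lifts at each step. The other eight grid edges lie in three planes, and both outer planes contain one. If the middle plane also contains one, deleting the four lifts leaves rank at least two, which needs nine edges by (G4). If it does not, the four lifts lie in one class. Deleting them leaves rank three, which needs ten edges.

*Suppose $n_1=3$.* Deleting the lifts of $x_1$ leaves two components of total rank two.

If one component is a tree, it joins three lifts of a vertex. By (G3) it has length at least $\frac32$ over $\Theta$. The other has length at least $3t+1$ over $\Theta$, by (G4) and the greedy argument. So $|K|\ge3V+\frac52>\tau$.

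Otherwise the components contain cycles $f$ and $\bar f$, each covering $\Theta$ twice. If two lifts of $x_1$ are joined within a component by a path using no edge of these cycles, then (G3) gives $|K|\ge3h+4t+1>\tau$.

So $K$ is a prism: $f$ and $\bar f$ are joined by three disjoint *rungs*, which cut each cycle into three *arcs*. Its faces are good, and $f,\bar f$ both have area $L=\Pi\cap\ker x_1$. By (4),
$$|K|\ge2V+1+2t\ge4\varphi+2.$$

If $\Theta$ is two disjoint cycles, then $t\ge2$ and $K$ is long. So $\Theta$ is connected and equals $\pi(f)=\pi(\bar f)$. Together with $\Theta$, the image of any rung has rank three. Each rung therefore has length at least $h$.

If $L$ belongs to the pencil, the class of $x_1$ was counted only twice in (4). Adding $h$ makes $K$ long. So $\alpha(U)=\Lambda^2\Pi$, with kernel $\langle f+\bar f\rangle$.

We verify (iii), starting with $W'$.

- If $f+\bar f\notin\Pi'$, then $\alpha(\Pi')=\Lambda^2\Pi$, so $W'\ge4V$.
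- If $\operatorname{supp}\Pi'=K$, then $W'\ge|K|$.
- Otherwise $\operatorname{supp}\Pi'$ consists of $f$, $\bar f$ and two rungs. If $u'$ avoids the rungs, then $W'\ge4t+4h=4V$. If not, then $W'=|f|+|\bar f|+|u'+f+\bar f|\ge6\varphi$.

Each bound is at least $4\varphi+2$.

If a rung lies outside $\operatorname{supp}L'$, then (P3) gives
$$Y'\ge\tfrac73V+\tfrac53t+1+2\varphi\ge\tfrac73(3.162)+\bigl(4-\tfrac73\varphi\bigr)\varphi+1+2\varphi>11.97.$$
Otherwise $c'$ contains exactly two rungs. By the chord rule we may assume it avoids both ends of the third. The triple rule then puts an arc of $f$ and an arc of $\bar f$ outside $\operatorname{supp}L'$.

An arc $a$ of $f$, its two rungs and $\bar f$ form a core of rank two. Step 1 therefore gives $|a|\ge2\varphi+2+2t+h-|K|\ge4\varphi+\frac52-|K|$. The same holds for arcs of $\bar f$. Hence
$$Y'\ge|K|+2\varphi+\tfrac23\bigl(4\varphi+\tfrac52-|K|\bigr)\ge6\varphi+\tfrac73>12.$$
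This completes Step 3.

#### Step 4: arbitrary subspaces

The support of an $r$-dimensional subspace contains a core of rank $r$, so (P1) holds. A 3-space whose support has larger rank has $V'\ge4\varphi+2$, which implies (2). A 4-space whose support has larger rank has $s\ge\lambda(\varphi+\frac54)>\tau$, by Lemma A.3 for the rescaled cover.

Both (P4) and (P5) are immediate when $s\ge\tau$, and under (iii). Consider (ii).

For (P4), apply the triple rule at a vertex of degree three outside $c'$. If there is no such vertex, apply the chord rule.

For (P5), $W'<4\varphi+2$ forces $\operatorname{supp}\Pi'$ to be $K$ minus one branch. Each of its four vertices of degree three meets a branch outside $u'$. So at least two classes lie in $\operatorname{supp}\Pi'\setminus u'$. ∎

### B.2 Proof of Theorem 3.3

*Lower bound.* Take the rose with $d$ petals, each of length $4$. Expand its vertex into a tree of zero-length edges, so that all degrees are at most three. Every cycle has length at least $4$, so this graph is admissible.

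Its $k$-th iterated homology cover has fundamental group $F^{(k)}$. By Theorem 3.2, every cycle there has length at least $\lambda^k$. A nontrivial $w\in F^{(k)}$ lifts to a closed walk of length $4|w|$ that contains a cycle.

*Upper bound.* On the complete graph with vertices $0,1,2,3$, define a map $\Psi$ sending edges to paths:
$$03\mapsto023,\quad12\mapsto013,\quad31\mapsto3120,\quad20\mapsto3210,\quad01\mapsto031230,\quad32\mapsto301203.$$
The paths do not backtrack, and the three paths leaving each vertex begin with different edges. So $\Psi$ is an immersion, and it is injective on $\pi_1=F_3$.

In the basis $x=0120$, $y=0230$, $z=0310$, it is the substitution of Section 3.2. Its image lies in the commutator subgroup, so $w_k=\Psi^k(x)$ is a nontrivial element of $F_3^{(k)}$.

The six image paths use $03$ and $12$ four times each, and every other edge three times. The images of $03$ and $12$ together use each other edge once. Let $V_k$ be the total length of the $\Psi^k$-images of all edges, and $m_k$ that of $03$ and $12$. Then
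$$V_{k+1}=3V_k+m_k,\qquad m_{k+1}=V_k-m_k.$$
So $V_k+\kappa m_k=(6+2\kappa)\lambda^k$. Embedding $F_3$ in $F_2\subset F$ increases lengths by at most a constant factor. ∎

### B.3 Proof of Theorem 3.4

*Lower bounds.* A reversible model defines an action of $F$. Elements acting trivially on the first $i-1$ layers act on layer $i$, over each lower state, through an abelian group. For restricted layers this group is metabelian. By induction, $F^{(k)}$ acts trivially on $k$ abelian layers, and $F^{(2k)}$ acts trivially on $k$ restricted layers.

A word $w$ of length at most $2T$ can be written $w'w''^{-1}$ with $|w'|,|w''|\le T$. If $w$ acts trivially, then $w'$ and $w''$ reach the same state. The model therefore fails for any group in which $w\ne1$. Since $F$ is residually finite, part 2 follows.

For part 3 we use the theorem of Borisov and Sapir [6]: if $\Psi$ is an injective endomorphism of a finitely generated free group, then its mapping torus, obtained by adjoining $t$ with $tgt^{-1}=\Psi(g)$, is residually finite.

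Take a finite quotient of our mapping torus in which $x$ survives. Each $w_k$ is conjugate to $x$ there, so a finite-index subgroup of $F_3$ misses every $w_k$. Embed $F_3$ in $F_2$ with index two, and let $G$ be the quotient of $F_2$ by the normal core of that subgroup. Send any further generators of $F$ to the identity. Every $w_k$ survives in $G$ and has length $O(\lambda^k)$, which proves part 3.

*Constructions.* Suppose that, on words of length at most $T$, the existing layers record exactly the class in $F/N$. Initially $N=F$. These words cross finitely many edges $e=(g,a)$ of the Cayley graph of $F/N$. Assign them algebraically independent positive numbers $A_e,b_e$.

Add one coordinate. Over the state recording $g$, let the generator $a$ act on it by $h\mapsto h+b_e$ in the abelian model, and by $h\mapsto A_eh+b_e$ in the restricted model. Start at $h=0$. Extend $b$ and $\log A$ to all lower states by polynomial interpolation, and let $a^{-1}$ act by the inverse map.

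In the abelian model, the new coordinate records the net number of crossings of every edge. This is exactly the class in $F/[N,N]$.

In the restricted model, the coefficients of the $b_e$ are the abelianized Fox derivatives of the word of edges crossed. By Magnus's theorem [4], these determine, and are determined by, that word's class in the free metabelian group on the edges. The group $N$ is a retract of the free group on the edges. So the state records exactly the class in $F/N^{(2)}$.

After $D(T)$ abelian layers, or $\lceil D(T)/2\rceil$ restricted layers, distinct elements of length at most $T$ have distinct states. A polynomial output map interpolates their values in $G$. ∎
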